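# Which geometries can hitting probabilities encode?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Fraiman, Marzuola, Mucha, Osting and Weare attached to every finite irreducible Markov chain the pseudometric $d(i,j)=-\frac12\log (Q_{ij}Q_{ji})$, where $Q_{ij}$ is the probability of reaching $j$ from $i$ before returning to $i$. We ask which spaces $d$ can reproduce when the chain, reversible or not, may be chosen freely. We show that $d$ is always exactly $\log\cosh$ of a distance in real hyperbolic space, and we find its optimal hyperbolicity constant. The balls of an infinite connected graph of bounded degree can be reproduced up to uniform quasi-isometry if and only if the graph is hyperbolic and its Gromov compactification has conformal Assouad dimension $q<2$. In that case a biased nearest-neighbor walk reproduces a multiple of the graph distance with bounded additive error, and the infimum of the possible volume growth exponents is $2q/(2-q)$. If arbitrary uniform coarse embeddings are allowed, a group of polynomial growth can be reproduced if and only if its growth degree is at most two.

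## 1. Introduction

### 1.1. Motivation

The hitting probability metric was introduced in [6] to give a geometry to directed graphs. The experiments there visualize it by Euclidean projections and compare it with distances on tori and spheres. This suggests a converse question. Suppose a geometry is given and we may design any Markov chain, with directed edges, long jumps and auxiliary states. Can its hitting probabilities reproduce that geometry?

We find two obstructions. Hitting probabilities are always negatively curved, and they can carry only a limited amount of dimension. For graphs of bounded degree, up to quasi-isometry, there are no others.

### 1.2. Our contributions

Let $P$ be an irreducible transition matrix on $[n]$ with invariant distribution $\phi$. For $i\ne j$, let $Q_{ij}$ be the probability that the chain started at $i$ visits $j$ before returning to $i$. We study
$$d(i,j)=-\tfrac12\log (Q_{ij}Q_{ji}),\qquad d(i,i)=0,$$
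which is the pseudometric $d^{1/2}$ of [6]. Let $m$ be the number of classes of the equivalence relation on states generated by having a common in-neighbor.

**Theorem 1.1.** *Let $P$ be a finite irreducible chain.*

*(a) There are points $y_1,\dots,y_n$ affinely spanning $\mathbb R^{n-m}$, unique up to isometry, such that the points $x_i=(y_i,\phi_i^{-1/2})$ of the hyperbolic upper half-space satisfy*
$$d(i,j)=\log\cosh d_{\mathbb H}(x_i,x_j).$$

*(b) For all states $i,j,k,l$,*
$$e^{d(i,j)+d(k,l)}\le e^{d(i,k)+d(j,l)}+e^{d(i,l)+d(j,k)}. \tag{1.1}$$
*Hence $d(i,j)+d(k,l)\le\max\{d(i,k)+d(j,l),\,d(i,l)+d(j,k)\}+\log2$. No smaller constant works for all chains.*

From now on, $\Gamma$ is an infinite connected graph of bounded degree, with vertex set $V$, graph distance $|x-y|$ and root $o$. Write $|x|=|x-o|$ and $B_N=\{x:|x|\le N\}$.

**Definition 1.2.** A *coarse model* of $\Gamma$ is a sequence of finite irreducible chains $P_N$, whose state spaces contain $B_N$ and whose hitting probability metrics satisfy
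$$\omega(|x-y|)\le d_N(x,y)\le\Lambda|x-y|\qquad(x,y\in B_N).$$
Here $\Lambda$ and $\omega$ do not depend on $N$, and $\omega(t)\to\infty$ as $t\to\infty$.

The model is *quasi-isometric with slope $\lambda>0$* if we can take $\omega(t)=\lambda t-c$. Its *growth exponent* is then the infimum of those $\nu$ for which $\#\{y\in B_N:d_N(x,y)\le T\}=O(e^{\nu T})$, uniformly in $N$ and $x\in B_N$.

Our second result resembles Pólya's theorem, although it quantifies over all chains.

**Theorem 1.3.** *A Cayley graph of an infinite finitely generated group of polynomial growth has a coarse model if and only if its growth degree is at most two. In particular, $\mathbb Z^3$ has none.*

The classification of quasi-isometric models needs some standard notions [7, 11].

- The *Assouad dimension* $\dim_A$ is the infimum of those $D$ such that $t$-separated sets of diameter at most $\ell$ have $O((\ell/t)^D)$ points for $t\le\ell$. It is finite exactly when the space is doubling.
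- Metrics $\sigma,\sigma'$ are *quasisymmetric* if $\sigma'(x,y)/\sigma'(x,z)\le\eta(\sigma(x,y)/\sigma(x,z))$ for some homeomorphism $\eta$ of $[0,\infty)$.
- The *conformal dimension* $\operatorname{cdim}$ is the infimum of $\dim_A$ over all quasisymmetric metrics.

Put $(x|y)=\frac12(|x|+|y|-|x-y|)$. If $\Gamma$ is Gromov hyperbolic, then for small $\varepsilon>0$ there is a *visual metric* $\sigma_\varepsilon$ on $V$, comparable to $e^{-\varepsilon(x|y)}$ for $x\ne y$. Its completion is $\overline\Gamma=V\cup\partial\Gamma$.

**Theorem 1.4.** *For an infinite connected graph $\Gamma$ of bounded degree, the following are equivalent.*

1. *$\Gamma$ has a quasi-isometric model.*
2. *For some $\kappa>0$, the nearest-neighbor walks on $B_N$ with conductances $e^{\kappa(|x|+|y|)}$ satisfy $d_N(x,y)=\kappa|x-y|+O(1)$, uniformly in $N,x,y$.*
3. *$\Gamma$ is hyperbolic and $q:=\operatorname{cdim}\overline\Gamma<2$.*

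*If some model has slope $\lambda$, then (2) holds for every $\kappa\in(0,\lambda)$. When the conditions hold, the infimum of the growth exponents of quasi-isometric models is*
$$\frac{2q}{2-q},$$
*whether or not the chains are required to be reversible.*

For a non-elementary hyperbolic group, $q$ equals the conformal dimension of the boundary (Lemma 2.7). Thus cocompact lattices in $\mathbb H^2$ have quasi-isometric models, and those in $\mathbb H^3$ do not.

**Remark 1.5.** The other metrics of [6] are $d^\beta(i,j)=d(i,j)-(\beta-\frac12)\log(\phi_i\phi_j)$ for $i\ne j$, with $\beta>\frac12$. The least likely vertex of $B_N$ is at $d^\beta$-distance at least $(\beta-\frac12)\log\#B_N$ from its neighbors. So our question is nontrivial only for $\beta=\frac12$.

### 1.3. Relationship to other metrics and embeddings

Doyle and Steiner [9] proved that the commute times of any finite irreducible chain are squared Euclidean distances. Theorem 1.1(a) strengthens this: the same holds after subtracting half of each endpoint's mean return time. The quadratic form involved is the classical asymptotic variance of additive functionals. Inequality (1.1) is a form of the strong hyperbolicity of Nica and Špakula [17], who established that property for a different object, the Green metric of a random walk on a hyperbolic group.

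The closest antecedents of Theorem 1.4 concern symmetric energy forms. Building on Kigami [12], Sasaya [18] proved that complete, doubling, uniformly perfect resistance metrics have conformal dimension below two. In the other direction, Lipschitz functions have finite energy below dimension two, a fact used in [5, 15]. Biased walks on hyperbolic graphs over self-similar sets are studied in [13]. We use these ideas, and the localization in Lemma 2.3 is modeled on the reversible arguments of [2] and [18, Proposition 2.17].

Those results do not cover directed chains, whose commute times need not come from any undirected network (an observation of Lyons reported in [9]). Symmetrizing a chain can also change its commute times by an unbounded factor, as it does for a directed cycle. We instead use one test function, the minimax optimizer of [9], whose energy is controlled in every induced chain at once. For Theorem 1.3 we must also do without doubling and without any global bound on ratios of stationary probabilities.

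### Outline

Section 2.1 proves Theorem 1.1, and Section 2.2 gives the energy estimates. Theorem 1.3 is proved in Section 2.3 and Theorem 1.4 in Sections 2.4–2.6. Section 3 contains examples, and Section 4 concludes.

## 2. Proofs and structural properties

The constants denoted by $K$, or implied by $\lesssim$, $\asymp$ and $O(1)$, may depend on the graph, the constants of a model, and other fixed parameters. They never depend on $N$, on vertices or on scales. We use the basic theory of electrical networks as in [14].

### 2.1. The hyperbolic structure of a chain

The commute time is $C_{ij}=1/(\phi_iQ_{ij})=C_{ji}$ for $i\ne j$ [1, Chapter 2], and we put $C_{ii}=0$. Thus, for $i\neq j$,
$$e^{d(i,j)}=C_{ij}\sqrt{\phi_i\phi_j},\qquad C_{ij}\ge\max(1/\phi_i,1/\phi_j). \tag{2.1}$$
Let $\Phi=\operatorname{diag}\phi$ and $L=\Phi(I-P)$. The rows and columns of $L$ sum to zero, and
$$\mathcal E(f):=f^TLf=\tfrac12\sum_{i,j}\phi_iP_{ij}(f_i-f_j)^2.$$

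For a state $o$, let $G=G^o$ be the inverse of $L$ with row and column $o$ deleted, extended by zero. Then $\phi_jG_{ij}$ is the expected number of visits to $j$, starting from $i$, before hitting $o$. For $j\ne o$, the ratio $G_{ij}/G_{jj}$ is the probability of being at $j$ at some time before hitting $o$. The transpose $G^T$ is the corresponding matrix for the time-reversed chain. The strong Markov property therefore gives
$$G_{ii}=C_{io},\qquad 0\le G_{ij}\le\min(G_{ii},G_{jj}),\qquad G_{ik}G_{kj}\le G_{ij}G_{kk}. \tag{2.2}$$

If $\sum_i\zeta_i=0$, then $u=G\zeta$ solves $Lu=\zeta$. Solutions are unique up to constants, so $\zeta^TG\zeta=\mathcal E(u)$ does not depend on $o$. Taking $\zeta=e_i-e_j$ and comparing with the choice $o=j$ gives
$$C_{ij}=G_{ii}+G_{jj}-G_{ij}-G_{ji}. \tag{2.3}$$
In particular, $C$ is a metric.

*Proof of Theorem 1.1.* (a) On vectors of sum zero, define $S(\zeta)=-\zeta^T(C+\Phi^{-1})\zeta$. Writing $\zeta=Lu$ and using (2.3), we find
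$$S(\zeta)=2\mathcal E(u)-\sum_i\phi_i(u-Pu)_i^2=\sum_i\phi_i\big[(P(u^2))_i-(Pu)_i^2\big].$$
Each bracket is a variance. So $S\ge0$, with equality exactly when $u$ is constant on every out-neighborhood. Such $u$ form a space of dimension $m$ containing the constants, so $S$ has rank $(n-1)-(m-1)=n-m$.

Let $y_i$ be the class of $e_i-e_1$ modulo the null space of $S$, with norm $\sqrt S$. For $i\ne j$,
$$|y_i-y_j|^2=2C_{ij}-1/\phi_i-1/\phi_j. \tag{2.4}$$
In the upper half-space,
$$\cosh d_{\mathbb H}\big((y,t),(y',t')\big)=\frac{|y-y'|^2+t^2+t'^2}{2tt'}.$$
By (2.1), the asserted identity is equivalent to (2.4). This proves existence and uniqueness.

(b) If two of the states coincide, (1.1) follows from the triangle inequality for $d$ [6]. For distinct states $a,b,c,o$, the factors $\phi$ cancel, and we must prove Ptolemy's inequality for $C$. With $G=G^o$, expansion using (2.3) gives
$$\begin{aligned}
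C_{ac}C_{bo}+C_{bc}C_{ao}-C_{ab}C_{co}
={}&(G_{aa}-G_{ac})(G_{bb}-G_{cb})+(G_{ab}G_{cc}-G_{ac}G_{cb})\\
&+(G_{aa}-G_{ca})(G_{bb}-G_{bc})+(G_{ba}G_{cc}-G_{bc}G_{ca}).
\end{aligned}$$
All four terms are nonnegative by (2.2).

For simple random walk on the path $\{0,\dots,6\}$, $C_{ij}$ is proportional to $|i-j|$. The states $0,3,2,6$ give products in the ratio $12:6:6$, so the constant $\log2$ is attained. ∎

### 2.2. Energy estimates without reversibility

For distinct states $a,b$, define
$$g_{ab}(u)=\frac{C_{ab}+C_{ub}-C_{ua}}{2C_{ab}}.$$
This function takes values in $[0,1]$, equals $1$ at $a$ and $0$ at $b$, and satisfies $|g_{ab}(u)-g_{ab}(v)|\le C_{uv}/C_{ab}$.

For a nonempty set $U$ of states, let $P^U$ be the chain watched only on $U$. It has invariant measure $\phi|_U$. Put
$$\mathcal E_U(f)=\tfrac12\sum_{u,v\in U}\phi_uP^U_{uv}(f(u)-f(v))^2.$$

**Lemma 2.1.** *For every $U$, we have $\mathcal E_U(g_{ab})\le1/C_{ab}$.*

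*Proof.* Let $\zeta=(e_a-e_b)/C_{ab}$, $\psi=G^b\zeta$ and $\psi^*=(G^b)^T\zeta$. Then $L\psi=L^T\psi^*=\zeta$ and $\mathcal E(\psi)=1/C_{ab}$. By (2.3), $g_{ab}=(\psi+\psi^*)/2$.

Let $f$ be the harmonic extension of $g_{ab}|_U$. The vector $Lf$ vanishes off $U$ and equals $\phi_u(f-P^Uf)(u)$ at $u\in U$. Hence
$$\mathcal E_U(g_{ab})=\mathcal E(f)=g_{ab}^TLf=\tfrac12(\psi^TLf+f^TL\psi)\le\sqrt{\mathcal E(\psi)\mathcal E(f)}.$$
The last step is Cauchy–Schwarz for the symmetric part of $L$. ∎

A walk from $u$ that hits $v\in U$ before returning to $u$ makes its first return to $U$ away from $u$. So, for distinct $u,v\in U$,
$$\phi_uP^U_{uv}\ge\frac1{C_{uv}}-\sum_{w\in U\setminus\{u,v\}}\phi_uP^U_{uw}. \tag{2.5}$$
We bound the last sum in two ways: on average in any chain, and pointwise under a doubling assumption.

**Lemma 2.2.** *Suppose that $k$ pairs $\{u_i,v_i\}$ satisfy $0<C_{u_iv_i}\le t$, and that states in different pairs are at $C$-distance at least $8t$. Then*
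$$\min_i|g_{ab}(u_i)-g_{ab}(v_i)|^2\le\frac{4t}{kC_{ab}}.$$

*Proof.* Let $U$ be the union of the pairs, and let $R$ be effective resistance in the undirected network with energy $\mathcal E_U$. Lemma 2.1 for $g_{uv}$ and Dirichlet's principle give $C_{uv}\le R_{uv}$ on $U$. By Foster's theorem,
$$\sum_{u,v\in U}\phi_uP^U_{uv}C_{uv}\le\sum_{u,v\in U}\phi_uP^U_{uv}R_{uv}=2(2k-1).$$
So the sum of $\phi_uP^U_{uv}$ over $u,v$ in different pairs is at most $k/(2t)$. Summing (2.5) gives $\sum_i\phi_{u_i}P^U_{u_iv_i}\ge k/(2t)$. Now apply Lemma 2.1 to $g_{ab}$. ∎

**Lemma 2.3.** *Suppose that $(U,C)$ is $t$-separated and doubling with constant $M$. For every $A\ge1$,*
$$\sum_{u,v\in U:\ C_{uv}\le At}|g_{ab}(u)-g_{ab}(v)|^2\le K(M,A)\frac t{C_{ab}}.$$

*Proof.* We first show that, for $u\in U$ and $r>0$,
$$\phi_u\,\mathbf P_u\big[\text{hit }\{w\in U:C_{uw}\ge r\}\text{ before returning to }u\big]\le K_0/r, \tag{2.6}$$
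where $K_0\geq 1$ depends only on $M$. For $j\ge0$, cover the annulus $\{w\in U:2^jr\le C_{uw}<2^{j+1}r\}$ by boundedly many balls of radius $2^{j-1}r$ centered in it. Consider one such ball, with center $z$. From a point $w$ of the ball, the chance of reaching $u$ before $z$ is
$$G^z_{wu}/G^z_{uu}\le C_{wz}/C_{uz}\le\tfrac12.$$
The chance of hitting the ball from $u$ before returning is therefore at most $2Q_{uz}\le2^{1-j}/(\phi_ur)$. Summing over balls and over $j$ proves (2.6).

Take $r=2K_0At$. By separation and doubling, we can color the pairs with $0<C_{uv}\le At$ using $K(M,A)$ colors, so that different pairs of the same color are at distance at least $r$. Let $U'$ be the union of one color class. By (2.5) and (2.6), each of its pairs satisfies $\phi_uP^{U'}_{uv}\ge1/(2At)$. Apply Lemma 2.1 to $U'$ and sum over colors. ∎

### 2.3. Coarse models

Given a coarse model, a diagonal argument gives a subsequence along which $d_N$ converges pointwise to a pseudometric $\rho$ on $V$. The limit satisfies (1.1) and the bounds of Definition 1.2.

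**Lemma 2.4.** *If $\rho(x,y)\ge\lambda|x-y|-c$ with $\lambda>0$, then $\Gamma$ is hyperbolic. Moreover, $\rho(x,y)=\rho(x,z)+\rho(z,y)+O(1)$ whenever $z$ is within bounded distance of a graph geodesic from $x$ to $y$.*

*Proof.* By (1.1), $\rho$ satisfies Gromov's four-point condition. Its metric quotient therefore embeds isometrically in a geodesic hyperbolic space [3, Theorem 4.1]. A geodesic space that embeds quasi-isometrically in such a space is hyperbolic, and the images of its geodesics stay uniformly close to geodesics [7, Theorems III.H.1.9 and III.H.1.7]. ∎

**Proposition 2.5.** *Suppose there is $p>2$ such that, for all $a,b\in V$ and $f:V\to\mathbb R$,*
$$|f(a)-f(b)|^p\lesssim\sum_{uv\subset B(a,|a-b|)}|f(u)-f(v)|^p, \tag{2.7}$$
*where the sum runs over the edges in the closed graph ball. If $\Gamma$ has a coarse model, then $\Gamma$ is hyperbolic.*

*Proof.* We show that a limit $\rho$ must satisfy the hypothesis of Lemma 2.4. In the chain $P_N$, call $h_x=1/\phi_x$ the *height* of $x$. By (2.1), the heights of adjacent vertices of $B_N$ differ by a factor of at most $e^{2\Lambda}$.

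*Step 1: commute times are bounded by nearby heights.* Suppose that $a\ne b$ and $B=B(a,|a-b|)\subset B_N$, and let $H=\max_Bh$. Put an edge $uv\subset B$ in class $j\ge0$ if
$$2^{-j-1}H<\max(h_u,h_v)\le2^{-j}H.$$
Such an edge has $C_{uv}\le t_j:=e^\Lambda2^{-j}H$ and $h_u,h_v\asymp t_j$.

If two endpoints of edges in class $j$ are at $C$-distance less than $8t_j$, their $d_N$-distance is bounded. Since $\omega\to\infty$, their graph distance is bounded too. Hence class $j$ splits into boundedly many families satisfying the hypothesis of Lemma 2.2.

In each family, the $k$th largest increment of $g_{ab}$ is at most $(4t_j/(kC_{ab}))^{1/2}$ in absolute value. Since $p>2$, inequality (2.7) gives
$$1\lesssim\sum_{j\ge0}\sum_{k\ge1}\Big(\frac{t_j}{kC_{ab}}\Big)^{p/2}\lesssim\Big(\frac H{C_{ab}}\Big)^{p/2}.$$

Multiply $h$ and $C$ by $\phi_o$ and pass to a pointwise subsequential limit, keeping the notation. For all distinct $a,b\in V$ we now have
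$$e^{\rho(a,b)}=\frac{C_{ab}}{\sqrt{h_ah_b}},\qquad \max(h_a,h_b)\le C_{ab}\lesssim\max_{B(a,|a-b|)}h. \tag{2.8}$$

*Step 2: height can be doubled within bounded distance.* Let $h^*=\sup_Vh\in(0,\infty]$. If $2h_a<h^*$, let $a'$ be a vertex nearest to $a$ with $h_{a'}\ge2h_a$. On $B(a,|a-a'|)$ we have $h\le2e^{2\Lambda}h_a$, so $C_{aa'}\lesssim h_a$ by (2.8). Thus $\rho(a,a')$ is bounded, and so is $|a-a'|$.

*Step 3: the limit is quasi-isometric.* Let $x\ne y$ and $r=\min(C_{xy},h^*/2)$. By (2.8), $r\asymp C_{xy}$. Starting at $x$, iterate $a\mapsto a'$ until the height is at least $r$, and call the resulting vertex $x^*$. This takes at most $1+\log_2(C_{xy}/h_x)$ steps, possibly none. Summing a geometric series gives $C_{xx^*}\lesssim r$.

Define $y^*$ in the same way. Then $C_{x^*y^*}\lesssim r\le\min(h_{x^*},h_{y^*})$, so $|x^*-y^*|$ is bounded. It follows that
$$|x-y|\lesssim1+\log\frac{C_{xy}}{h_x}+\log\frac{C_{xy}}{h_y}=1+2\rho(x,y).$$
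Lemma 2.4 applies. ∎

*Proof of Theorem 1.3.* By Gromov's theorem [10] and the Bass–Guivarc'h formula, balls of radius $T\ge1$ have size $\asymp T^k$ for an integer $k$. If $k\le2$, the group is virtually $\mathbb Z$ or $\mathbb Z^2$.

In that case $\Gamma$ embeds quasi-isometrically in $\mathbb Z^2$. The embedding can be made injective by dilating and spreading out its bounded fibers. For simple random walk on a square in $\mathbb Z^2$, distinct points satisfy $d=\log R+O(1)$, where $R$ is effective resistance. The Nash-Williams inequality and the series law give
$$\log(1+\|x-y\|_1)\lesssim R_{xy}\le\|x-y\|_1.$$
Walks on sufficiently large squares therefore form a coarse model.

If $k\ge3$, the group is not hyperbolic, since infinite hyperbolic groups grow linearly or exponentially. It suffices to verify (2.7) for $2<p<k$, which is a standard chaining argument.

Join $x$ to $xg$ using a fixed shortest word for $g$. Summing along these paths and applying Hölder's inequality gives, for $D=B(z,T)$,
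$$\frac1{(\#D)^2}\sum_{x,y\in D}|f(x)-f(y)|\lesssim T^{1-k}\sum_{uv\subset B(z,3T)}|f(u)-f(v)|\lesssim T^{1-k/p}\|\nabla f\|_{\ell^p(B(z,3T))}.$$
Let $\gamma$ be a geodesic from $b=\gamma(0)$ to $a=\gamma(n)$. Use the balls $B(\gamma(j_i),j_i/3)$, where $j_0=n$ and $j_{i+1}=\lceil0.9j_i\rceil$, together with the balls $B(a,2^{-i}n/3)$. Stop each sequence when the radius is at most $100$.

The tripled balls lie in $B(a,n)$, and consecutive balls overlap in a fixed proportion of their volumes. So consecutive averages of $f$ at radius $T$ differ by $O(T^{1-k/p})\|\nabla f\|_{\ell^p(B(a,n))}$. These bounds sum geometrically because $p<k$. The two final averages are compared with $f(a)$ and $f(b)$ along paths of bounded length. This proves (2.7). ∎

### 2.4. Gauges on a hyperbolic graph

Let $\Gamma$ be hyperbolic. Fix a spanning tree of shortest paths from $o$, and count each vertex as its own ancestor. Let $x\wedge y$ be the ancestor of $x$ at depth $\lfloor(x|y)\rfloor$. Because triangles are thin, the ancestors of $x$ and $y$ at any common depth at most $(x|y)$ are a bounded distance apart. Also, $x\wedge y$ is within bounded distance of every geodesic from $x$ to $y$.

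A *scale* is a function $s:V\to(0,\infty)$ such that $s_x\asymp s_y$ for adjacent vertices and, for some $\alpha>0$,
$$s_u\lesssim e^{-\alpha(|u|-|z|)}s_z\quad\text{whenever $z$ is an ancestor of $u$.} \tag{2.9}$$
A *gauge* is a metric $\sigma$ on $V$ together with a scale $s$ such that $\sigma(x,y)\asymp s_{x\wedge y}$ for $x\ne y$. In particular, $\sigma(x,y)\gtrsim\max(s_x,s_y)$, and the two sides are comparable on edges.

Following the cone construction of [3], put $\rho_\sigma(x,x)=0$ and
$$\rho_\sigma(x,y)=\log\frac{\sigma(x,y)}{\sqrt{s_xs_y}}=\frac12\log\frac{s_{x\wedge y}}{s_x}+\frac12\log\frac{s_{y\wedge x}}{s_y}+O(1).$$
The two properties of a scale give
$$\tfrac\alpha2|x-y|-K\le\rho_\sigma(x,y)\le K|x-y|. \tag{2.10}$$

**Lemma 2.6.** *For a gauge and $D>0$, the following bounds, each uniform in its parameters, are equivalent.*

*(a) For $t\le\ell$, every $t$-separated set of $\sigma$-diameter at most $\ell$ has $O((\ell/t)^D)$ points.*

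*(b) For $t\le\ell$, $\#\{y:\sigma(x,y)\le\ell,\ t\le s_y\le2t\}\lesssim(\ell/t)^D$.*

*(c) For $T\ge0$, $\#\{y:\rho_\sigma(x,y)\le T\}\lesssim e^{2DT}$.*

*In particular, every gauge is doubling.*

*Proof.* The set in (b) is $(t/K)$-separated, so (a) implies (b).

Assume (b). Classify the vertices $y\ne x$ counted in (c) by
$$i=\lceil\log(\sigma(x,y)/s_x)\rceil,\qquad j=\lceil\log(\sigma(x,y)/s_y)\rceil.$$
Then $i,j\ge-K$ and $i+j\le2T+2$. Each class has $O(e^{Dj})$ members. Summing over $j$ and then $i$ gives (c).

Assume (c), and let $U$ be $t$-separated with diameter exactly $\ell\ge t$. Choose $x,x'\in U$ with $\sigma(x,x')\ge\ell/2$, and put $z=x\wedge x'$. Then $s_z\asymp\ell$ and $\sigma(z,x)\lesssim\ell$.

Fix a small constant $\delta>0$. For $y\in U$, let $y^*$ be the ancestor of $y$ nearest the root with $s_{y^*}\le\delta t$. If there is none, let $y^*=y$. Since $s_o\gtrsim t$, we have $s_{y^*}\gtrsim\delta t$. Also $\sigma(y,y^*)\le K\delta t<t/2$, so $y\mapsto y^*$ is injective. Finally, $\rho_\sigma(z,y^*)\le\frac12\log(\ell/t)+K$, which gives (a).

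By (2.10) and bounded degree, (c) holds for some $D$. ∎

**Lemma 2.7.** *The infimum of $\dim_A\sigma$ over all gauges is $\operatorname{cdim}\overline\Gamma$. For a Cayley graph of a non-elementary hyperbolic group, it also equals $\operatorname{cdim}\partial\Gamma$.*

*Proof.* Let $Z$ be $\overline\Gamma$ or $\partial\Gamma$, respectively. The vertices $x\wedge y$ and $x\wedge z$ are both ancestors of $x$, so the properties of a scale show that every gauge is quasisymmetric to $\sigma_\varepsilon$. Completing and restricting to $Z$ gives $\operatorname{cdim}Z\le\dim_A\sigma$.

For the converse, choose for each vertex $x$ two points $\xi_x,\xi'_x\in Z$ with
$$\sigma_\varepsilon(x,\xi_x)+\sigma_\varepsilon(x,\xi_x')\lesssim e^{-\varepsilon|x|}\lesssim\sigma_\varepsilon(\xi_x,\xi'_x).$$
If $Z=\overline\Gamma$, take $x$ and a neighbor. In the group case, translate three fixed boundary points by $x$. Their mutual Gromov products based at $x$ are bounded. By hyperbolicity, at least two of them have bounded Gromov product with $o$ based at $x$, and we take those two.

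Let $\sigma_0$ be a metric on $Z$ quasisymmetric to $\sigma_\varepsilon$. Define
$$s_x=\sigma_0(\xi_x,\xi_x'),\qquad\sigma(x,y)=\sigma_0(\xi_x,\xi_y)+s_x+s_y\quad(x\ne y).$$
For nested sets, a quasisymmetry preserves comparability of diameters, and it sends small diameter ratios to uniformly small ones [11, Proposition 10.8]. Apply this to unions of the pairs $F_x=\{\xi_x,\xi_x'\}$.

- If $x,y$ are adjacent, then $F_x$, $F_y$ and their union have comparable visual diameters. So $s_x\asymp s_y$.
- If $z$ is an ancestor of $u$, then $F_z$ and $F_z\cup F_u$ have visual diameter $\asymp e^{-\varepsilon|z|}$, while $F_u$ has visual diameter $\asymp e^{-\varepsilon|u|}$. So $s_u\le s_z/2$ once $|u|-|z|$ exceeds a constant. Iteration gives (2.9).
- If $x\neq y$, then $F_x\cup F_y$, $F_{x\wedge y}$ and their union all have visual diameter $\asymp e^{-\varepsilon(x|y)}$. So $\sigma(x,y)\asymp\operatorname{diam}_{\sigma_0}(F_x\cup F_y)\asymp s_{x\wedge y}$.

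Thus $\sigma$ is a gauge. Let $D>\dim_A\sigma_0$, and cover the $\sigma_0$-ball of radius $\ell$ about $\xi_x$ by $O((\ell/t)^D)$ sets of diameter at most $2t$. The vertices $y$ with $t\le s_y\le2t$ and with $\xi_y$ in one such set have mutual $\rho_\sigma$-distances at most $\log6$. By (2.10), there are boundedly many of them. This verifies Lemma 2.6(b), so $\dim_A\sigma\le D$. ∎

### 2.5. Cutoff functions

**Definition 2.8.** A gauge has *cutoffs of order $\gamma>0$* if the following holds for all distinct $x,y$, with $\ell=\sigma(x,y)$. There is a $(K/\ell)$-Lipschitz function $f:V\to[0,1]$ that vanishes where $\sigma(x,\cdot)>2\ell$, satisfies $|f(x)-f(y)|=1$, and obeys
$$\sum_{u,v\in U:\ \sigma(u,v)\le At}|f(u)-f(v)|^2\le K_A(t/\ell)^\gamma \tag{2.11}$$
for every $A\ge1$, every $t\le\ell$ and every $t$-separated set $U$.

If $\dim_A\sigma<D<2$, the functions $(1-\sigma(x,\cdot)/\ell)_+$ are cutoffs of order $2-D$. Indeed, the sum has at most $K_A(\ell/t)^D$ nonzero terms, each at most $(At/\ell)^2$. A model supplies cutoffs with no restriction on the dimension of the gauge.

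**Proposition 2.9.** *Let $\rho$ be a limit of a quasi-isometric model with slope $\lambda$. Then*
$$s_x=e^{-2\rho(o,x)},\qquad\sigma(x,y)=e^{\rho(x,y)-\rho(o,x)-\rho(o,y)}\quad(x\ne y)$$
*define a gauge with $\rho_\sigma=\rho$. It satisfies (2.9) with $\alpha=2\lambda$ and has cutoffs of order $1$.*

*Proof.* The triangle inequality for $\sigma$ is (1.1) with $o$ as the fourth point. Adjacent values of $s$ are comparable because $\rho\le\Lambda$ on edges. Lemma 2.4 gives (2.9) with $\alpha=2\lambda$. Applied to $x\wedge y$ and the three sides of the triangle $o,x,y$, it also gives $\sigma(x,y)\asymp s_{x\wedge y}$.

It suffices to construct cutoffs on each $B_N$ containing $x,y$, with uniform constants, and take a pointwise subsequential limit. Choose a chain far enough along the model that
$$\tilde\sigma(u,v):=e^{d(u,v)-d(o,u)-d(o,v)}$$
is within a factor of $2$ of $\sigma(u,v)$ for distinct $u,v\in B_N$. Put $p_u=Q_{ou}$ for $u\ne o$, and $p_o=1$. By (2.1) and the triangle inequality for $C$,
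$$\tilde\sigma(u,v)=\phi_op_up_vC_{uv},\qquad|p_u-p_v|\le\tilde\sigma(u,v)\le p_u+p_v.$$
After exchanging $x$ and $y$ if necessary, $p_x\ge\ell/4$. On $W=\{u\in B_N:\sigma(x,u)\le\ell/16\}$ we then have $|p_u-p_x|\le p_x/2$. Hence, with absolute constants,
$$\sigma(u,v)\asymp\phi_op_x^2\,C_{uv}\qquad(u,v\in W). \tag{2.12}$$

Let $W'=\{z\in W:\sigma(x,z)\ge\ell/32\}$. For $z\in W'$, the function $g_{xz}$ is $(K_1/\ell)$-Lipschitz on $(W,\sigma)$, with $K_1$ absolute. Let $Y$ be a maximal $\ell/(2K_1)$-separated subset of $W'$. Its size is bounded by doubling. Set
$$f=\min_{z\in Y}(2g_{xz}-1)_+\ \text{ on }W,\qquad f=0\ \text{ off }W,$$
where an empty minimum is $1$. Then $f(x)=1$, and $f$ vanishes wherever $\sigma(x,\cdot)\ge\ell/32$. Thus $f$ is $O(1/\ell)$-Lipschitz on $B_N$, and the support condition holds for either ordering of $x,y$.

It remains to prove (2.11). If $At>\ell/32$, doubling leaves at most $K_A$ nonzero terms, which suffices. Otherwise every nonzero term has $u,v\in W$, and
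$$|f(u)-f(v)|^2\le4\sum_{z\in Y}|g_{xz}(u)-g_{xz}(v)|^2.$$
By (2.12), $(U\cap W,C)$ is uniformly doubling, and Lemma 2.3 bounds the contribution of each $z$ by $K_At/\sigma(x,z)\le 32K_At/\ell$. ∎

Our first use of cutoffs is to build reversible models.

**Proposition 2.10.** *Suppose that the gauge $(\sigma,s)$ has cutoffs of order $\gamma$, and let $0<\theta<\gamma$. Let $r$ be a scale such that*
$$r_z/r_u\lesssim(s_z/s_u)^\theta\quad\text{whenever $z$ is an ancestor of $u$.}$$
*Then the nearest-neighbor walk on $B_N$ with conductances $(r_ur_v)^{-1/2}$ satisfies*
$$d_N(x,y)=\log\frac{r_{x\wedge y}}{\sqrt{r_xr_y}}+O(1).$$

*Proof.* Let $x\ne y$ and $z=x\wedge y$. The total conductance at $x$ is $c_x\asymp1/r_x$, and $Q_{xy}=1/(c_xR_{xy})$. So we must show that $R_{xy}\asymp r_z$.

For the upper bound, follow the ancestors of $x$ and $y$ to depth $\max(0,|z|-K)$, and join the resulting vertices by a geodesic. That geodesic has bounded length and lies in $B_N$ if $K$ is large. By (2.9) for $r$, the whole path has resistance $O(r_z)$.

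For the lower bound, let $f$ be a cutoff for $x,y$, and let $\ell=\sigma(x,y)\asymp s_z$. Suppose that $f(u)\ne0$. Then $\sigma(x,u)\le2\ell$, so (2.9) gives $(x|u)\ge|z|-K$. Hence $u$ has an ancestor within bounded distance of $z$, and
$$s_u\lesssim\ell,\qquad r_z/r_u\lesssim(\ell/s_u)^\theta.$$
Group the edges $uv$ with $f(u)\ne0$ according to $s_u\asymp2^{-j}\ell$, for $j\ge0$. The endpoints in group $j$ are $(2^{-j}\ell/K)$-separated, and its edges have $\sigma$-length $O(2^{-j}\ell)$. By (2.11), the energy of $f$ is at most
$$\frac K{r_z}\sum_{j\ge0}2^{j\theta}2^{-j\gamma}\lesssim\frac1{r_z}.$$
Dirichlet's principle gives $R_{xy}\gtrsim r_z$. ∎

Our second use relies on the characterization of conformal dimension by combinatorial modulus. It is due to Carrasco Piaggio [8] (and, independently, Keith and Kleiner) for uniformly perfect spaces, and to Murugan [16] for general compact doubling spaces. We need only the following direction.

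**Modulus criterion** [8, 16]. *Let $Z$ be compact and doubling, and let $p>0$. Given $A,A'>1$, a point $x$, scales $t<\ell$ and a maximal $t$-separated set $U$, join points of $U$ at distance at most $At$. Let $\operatorname{Mod}_p$ be the infimum of $\sum_Uw^p$ over weights $w\ge0$ whose sum is at least $1$ along every path from $B(x,\ell)$ to the complement of $B(x,A'\ell)$. Suppose that, for all $A,A'$, we have $\operatorname{Mod}_p\to0$ as $t/\ell\to0$, uniformly in $x,\ell,U$. Then $\operatorname{cdim}Z\le p$.*

**Proposition 2.11.** *If a gauge has cutoffs of order $1$ and $\dim_A\sigma<D$, then $\operatorname{cdim}\overline\Gamma\le2D/(D+1)$.*

*Proof.* Work in the completion of $(V,\sigma)$, which is compact, doubling and quasisymmetric to $\overline\Gamma$. Cutoffs extend by continuity. Inequality (2.11) persists with different constants, because a finite separated set can be perturbed into $V$.

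Fix $A,A'$ and let $t/\ell$ be small. Choose a set $Y\subset V$ of bounded size that comes within $\delta\ell$ of every point of $B=B(x,(A'+1)\ell)$, where $\delta>0$ is a small constant depending on $A'$. Let $\mathcal F$ contain one cutoff for each pair in $Y$ at distance at least $(A'-1)\ell/2$.

Stop a path from $B(x,\ell)$ when it first leaves $B(x,A'\ell)$. The stopped path lies in $B$, and its endpoints are at least $(A'-1)\ell$ apart. If $\delta$ is small, the Lipschitz bound shows that some $f\in\mathcal F$ differs by at least $\frac12$ at these endpoints. Hence the weight
$$w(u)=2\cdot\mathbf 1_B(u)\sum_{f\in\mathcal F}\ \sum_{v\in U:\ \sigma(u,v)\le At}|f(u)-f(v)|$$
is admissible.

By doubling and (2.11), $\sum w^2\lesssim t/\ell$. The support of $w$ has $O((\ell/t)^D)$ points. For $p<2$, Hölder's inequality gives
$$\sum w^p\lesssim(t/\ell)^{p/2-D(1-p/2)}.$$
The exponent is positive when $p>2D/(D+1)$, so the criterion applies. ∎

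### 2.6. Classification of quasi-isometric models

*Proof of Theorem 1.4.* Clearly (2) implies (1).

Assume (1), with slope $\lambda$ and growth exponent $\nu$. Bounded degree makes $\nu$ finite. The graph is hyperbolic by Lemma 2.4. Let $(\sigma,s)$ be the gauge of Proposition 2.9.

For $0<\kappa<\lambda$, the scale $r_x=e^{-2\kappa|x|}$ satisfies the hypothesis of Proposition 2.10 with $\theta=\kappa/\lambda<1$. The resulting conductances are $e^{\kappa(|x|+|y|)}$, and
$$d_N(x,y)=\kappa\big(|x|+|y|-2(x|y)\big)+O(1)=\kappa|x-y|+O(1).$$
This proves (2) in the stated range.

The growth bounds of the model pass to $\rho=\rho_\sigma$, so $\dim_A\sigma\le\nu/2$ by Lemma 2.6. Proposition 2.11 gives $q\le2\nu/(\nu+2)<2$. This proves (3) and the bound $\nu\ge2q/(2-q)$.

Finally, assume (3). Choose $q<D<2$ and $0<\theta<2-D$. By Lemma 2.7, there is a gauge with $\dim_A\sigma<D$, and it has cutoffs of order $2-D$. Proposition 2.10 with $r=s^\theta$ gives reversible chains with $d_N=\theta\rho_\sigma+O(1)$. They form a quasi-isometric model by (2.10), and its growth exponent is at most $2D/\theta$ by Lemma 2.6. Letting $\theta\uparrow2-D$ and then $D\downarrow q$ completes the proof. ∎

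## 3. Examples

### 3.1. Exact embeddings

The matrix $Q$ can be computed in $O(n^3)$ operations [6]. Classical multidimensional scaling applied to (2.4) then gives the hyperbolic coordinates at the same cost. The degenerate classes studied in [6] are exactly the fibers of $i\mapsto x_i$.

1. *Directed cycles.* Here $m=n$ and $\phi$ is uniform, so every state maps to the same point.
2. *Glued cycles.* Suppose a directed backbone splits into $k\ge2$ equally likely branches that return to its start, as in [6]. Then $n-m=k-1$. By (2.4), the horizontal coordinates of the branches form a regular simplex, with the backbone at its center.

### 3.2. Hyperbolic groups

Free groups have $q=0$, so they have models with arbitrarily small growth exponent. Hyperbolic surface groups have $q=1$, and the infimum is $2$. Cocompact lattices in $\mathbb H^k$ have $q=k-1$, so they have no quasi-isometric model for $k\ge3$.

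For $a\ge5$ and $b\ge3$, consider the group
$$\langle t_i,\ i\in\mathbb Z/a\mathbb Z\mid t_i^b,\ [t_i,t_{i+1}]\rangle.$$
Bourdon [4] showed that its boundary has conformal dimension
$$1+\frac{\log(b-1)}{\operatorname{arccosh}((a-2)/2)}.$$
The group therefore has a quasi-isometric model exactly when $b\le a-2$.

### 3.3. Failure at the endpoint $\kappa=\lambda$

Let the vertices be the dyadic subintervals of $[0,1]$. Join each interval to its parent and to adjacent intervals of the same length. Regard $[0,1]$ as a wire of unit resistance, and attach the vertex $I$ to its midpoint $m_I$ by a resistor equal to its length $\ell_I$. For $I\ne J$,
$$d(I,J)=\log\frac{|m_I-m_J|+\ell_I+\ell_J}{\sqrt{\ell_I\ell_J}}=\frac{\log2}2\,|I-J|+O(1).$$
This is a model with slope $\lambda=\frac12\log2$.

In the biased network with $\kappa=\lambda$, each generation is a horizontal path of resistance at most $1$. Route a unit flow between the two extreme vertices of generation $N$, dividing it equally among generations $\lceil N/2\rceil,\dots,N$. Its energy is $O(1/N)$. The additive error in Theorem 1.4(2) is therefore at least $\log N-O(1)$, so the strict inequality $\kappa<\lambda$ is needed.

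## 4. Conclusion

Hitting probabilities are given exactly by distances in real hyperbolic space. Among infinite connected graphs of bounded degree, they reproduce up to quasi-isometry precisely the hyperbolic graphs of conformal dimension below two. Allowing directed chains improves neither this class, nor the supremum of the slopes, nor the infimum of the growth exponents.

Theorem 1.1(b) also bears on the continuum limits proposed in [6]. If $(d_N-a_N)/b_N$ converges on distinct pairs to a metric and $b_N\to\infty$, then the limit satisfies the four-point condition of a tree. It cannot be the distance on a flat torus or a round sphere. Our results do not decide what happens when $b_N$ stays bounded.

We have not classified coarse models beyond groups of polynomial growth. In particular, we do not know whether a cocompact lattice in $\mathbb H^3$ has one, or whether an amenable group of superpolynomial growth can have one.
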